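# K-Channel Asymmetric Multiple-Description Quantization: An Asymptotic Product Formula for Independent Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest expected mean-squared error with which an i.i.d. source of finite variance and finite differential entropy can be sent as $K$ descriptions that are lost independently. The loss probabilities $p_i\in(0,1)$ and the side entropies are arbitrary, and no restriction is placed on the quantizers, their dimension or the decoders. We show that the optimum is a product of $K$ explicit single-channel factors, up to a constant depending on the source and a factor $\exp\big(O(\log^8(2K/p_{\min}))\big)$.

Two consequences follow when the $p_i$ are bounded away from 0 and 1 and the total entropy is $O(K)$. Layered quantization with erasure codes is optimal to within $O(\log^8K)$ nats per source sample, summed over all descriptions. Furthermore, the optimal bit-distribution is asymptotically unique, in the sense of average deviation per description, and is given by a water-filling rule.

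## I. Introduction

In multiple-description coding a source is represented by several packets, and the receiver reconstructs it from those that arrive. Østergaard, Heusdens and Jensen [1] posed the design problem in the following form. Given $K$ channels with unequal packet-loss probabilities and a budget on the total entropy, find the quantizer and the bit-distribution that minimize the expected distortion. They treated it at high resolution for lattice quantizers with averaging decoders [1], [2], and found that in this class the bits can, within limits, be distributed at will. This leaves open what the best quantizer of any kind achieves, and whether it has the same freedom.

For a Gaussian source the rate-distortion region is known for two descriptions [3], [4], and the sum rate is known when the receivers form a tree [5]. Under independent losses, however, all $2^K-1$ receivers contribute. When the distortion constraints depend only on the *number* of received descriptions, Tian, Mohajer and Diggavi [6] approximate the region. At equal rates they show that successive refinement with unequal erasure protection [7], [8] is within 1.48 bits per description of the optimum. Their proof rests on the optimality of protecting each layer separately in the symmetric lossless problem [9]. When it matters *which* descriptions arrive, separate protection can be suboptimal. An approximation was obtained in that case for $K=3$ [10], and we know of none for general $K$.

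In this paper we give an approximate solution of the problem in [1] for any number of descriptions and all quantizers. For an i.i.d. unit-variance source with finite differential entropy, and independent losses, the optimal expected distortion is

$$
d^*\approx\prod_{i=0}^{K-1}e^{-E(R_i,p_i)},
$$

where $R_i$ is the $i$th side entropy and $E(R,p)$ is explicit. Apart from a source constant, the error in $\log d^*$ is polylogarithmic in $K/p_{\min}$, whereas $\log d^*$ itself is typically of order $K$. In particular there is no correction of order $\sqrt K$. The result is aimed at systems with many descriptions, and it does not determine the constant factors that matter for small $K$.

The construction combines known ideas. These are layered protection [7], [8], a sequence of layers with equal contributions to the distortion [11], and the log-odds allocation that Ntranos, Caire and Dimakis [12] derived for a single layer. The lower bound uses noisy copies of the source as in [3], [6], a change of channel as in the sphere-packing bound [13], and the chain-rule proof of Han-type inequalities [14]. When all channels and rates are equal, codes can be symmetrized and the bounds of [6] apply directly. The new contributions are the product formula for the asymmetric case and its converse. The main tool is a family of *balanced* loss laws, whose likelihood hardly fluctuates but which still satisfy a Han-type inequality.

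## II. Preliminaries

All logarithms are natural. Let $X\in\mathbb R^L$ have i.i.d. components of mean zero, variance one and finite differential entropy $h(X)$. We write $\|x\|^2=\frac1Lx^Tx$ and

$$
\gamma=\frac{e^{2h(X)}}{2\pi e}\in(0,1],
$$

so that $\gamma=1$ for a Gaussian source. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless otherwise stated.

### A. Expected distortion

A code consists of a dimension $L$ and discrete descriptions $M_0,\dots,M_{K-1}$ of $X$, possibly randomized, with $H(M_i)\le LR_i$. Description $i$ is lost with probability $p_i\in(0,1)$ and received with probability $\mu_i=1-p_i$, independently of everything else. The set $S$ of received descriptions thus has probability $p(S)=\prod_{i\in S}\mu_i\prod_{i\notin S}p_i$. With $M_S=(M_i)_{i\in S}$, put

$$
d_S=\mathbb E\big\|X-\mathbb E[X|M_S]\big\|^2,\qquad d_a=\sum_Sp(S)\,d_S .
$$

We denote by $d^*$ the infimum of $d_a$ over all codes of all dimensions.

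### B. Rate and distortion performance

For $0<q\le\mu_i$ define

$$
\delta_i(q)=q\log\frac q{\mu_i}+(1-q)\log\frac{1-q}{p_i},\qquad
\rho_i(q)=\frac12\int_q^{\mu_i}\log\frac{\mu_i(1-s)}{p_i\,s}\,\frac{ds}s .
\tag{1}
$$

The function $\rho_i$ is a decreasing bijection from $(0,\mu_i]$ onto $[0,\infty)$. We set

$$
q_i=\rho_i^{-1}(R_i),\qquad E(R_i,p_i)=\delta_i(q_i),\qquad E=\sum_{i=0}^{K-1}E(R_i,p_i).
\tag{2}
$$

**Theorem II.1.** *Let $p_{\min}=\min_ip_i$ and $\ell=2+\log(K/p_{\min})$. There is an absolute constant $C$ such that, for every $K\ge1$, all $p_i\in(0,1)$ and all $R_i\ge0$,*

$$
\gamma\,e^{-E-C\ell^8}\le d^*\le(3E+4)\,e^{-E}.
\tag{3}
$$

*Moreover, with $A=2+\log(1/p_{\min})$ and $G=1+\log(E+2)$,*

$$
\log(\gamma/d^*)\le E+\sqrt{8AEG}+2AG+1 .
\tag{4}
$$

Bound (4) has explicit constants and does not involve $K$. Together with the upper bound, it shows that $\log(1/d^*)\sim E$ whenever $E\to\infty$ with the source fixed and $p_{\min}$ bounded below.

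The upper bound is proved in Section III and the lower bounds in Section IV. If $E=0$, then all rates vanish and $d^*=1$, so we assume $E>0$.

## III. Construction of Descriptions

### A. A family of degraded channels

Both the construction and the lower bound use a family of channels that are worse than the true ones. Put $u_i=\log(\mu_i/q_i)$, and for $u\ge0$ let

$$
q_i(u)=\min\{q_ie^u,\mu_i\},\qquad
a_i(u)=\log\frac{\mu_i(1-q_i(u))}{p_i\,q_i(u)},\qquad
\Delta(u)=\sum_i\delta_i(q_i(u)).
$$

Channel $i$ is called *active* at $u$ if $u<u_i$. In that case

$$
q_i'(u)=q_i(u),\qquad a_i'(u)=-\frac1{1-q_i(u)} .
\tag{5}
$$

Otherwise $a_i(u)=0$. The function $\Delta$ decreases strictly from $\Delta(0)=E$ until it reaches zero at $\max_iu_i$. From (1) we get

$$
-\Delta'(u)=\sum_iq_i(u)a_i(u),\qquad R_i=\frac12\int_0^\infty a_i(u)\,du .
\tag{6}
$$

Since $q_ia_i(u)=e^{-u}q_i(u)a_i(u)$, integration by parts gives

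$$
2\sum_iq_iR_i=E-\int_0^\infty e^{-u}\Delta(u)\,du .
\tag{7}
$$

Let $Q_u$ be the law of $S$ when the descriptions arrive independently with probabilities $q_i(u)$. Taking logarithms channel by channel shows that

$$
\log\frac{Q_u(S)}{p(S)}=\Delta(u)-\Phi_u(S),\qquad
\Phi_u(S)=\sum_ia_i(u)\big(\mathbf 1_{i\in S}-q_i(u)\big).
\tag{8}
$$

Finally, let $N=\lceil E\rceil$ and choose $0=\tau_0<\dots<\tau_N=\max_iu_i$ so that $\Delta(\tau_j)=E(1-j/N)$.

### B. Layered quantizer

We use $N$ layers, each of rate $r=E/(2N)$. Description $i$ devotes the rate

$$
x_{ij}=\frac12\int_{\tau_{j-1}}^{\tau_j}a_i(u)\,du
$$

to layer $j$. By (6), $\sum_jx_{ij}=R_i$ and $\sum_ix_{ij}\ge r$.

Fix $0<r'<r$ and $\epsilon>0$. We use the following standard fact [15]. An i.i.d. vector source with second moment $\sigma^2$ per dimension can be block quantized at fixed rate $r'$ per dimension with mean-squared error at most $\sigma^2e^{-2r'}$ plus an arbitrarily small amount. Apply it $N$ times, each time to the blocks of residual errors. This gives a multistage quantizer whose first $j$ indices yield distortion at most $e^{-2jr'}+\epsilon$. By concatenating blocks we may take its dimension $L$ arbitrarily large.

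Choose an integer $n$ with $r-(K+1)/n>r'$, and work over the field with $2^{\lfloor L/(n\log2)\rfloor}$ elements. For large $L$ the $j$th index fits into $\lfloor nr\rfloor-K$ symbols. Encode it with a Reed–Solomon code of length $\sum_i\lfloor nx_{ij}\rfloor$, and place $\lfloor nx_{ij}\rfloor$ of the code symbols in description $i$. Then $H(M_i)\le LR_i$, and layer $j$ is recovered whenever $\sum_{i\in S}x_{ij}\ge r$.

### C. Expected distortion of the construction

Suppose that $\sum_{i\in S}x_{ij}<r$. By (6), the average of $\Phi_u(S)$ over $u\in[\tau_{j-1},\tau_j]$ is negative. By Jensen's inequality, the average of $e^{-\Phi_u(S)}$ then exceeds one. On the other hand, (8) gives

$$
\sum_Sp(S)e^{-\Phi_u(S)}=e^{-\Delta(u)}\le e^{-\Delta(\tau_j)}\qquad(u\le\tau_j).
$$

By Markov's inequality, layer $j$ is lost with probability at most $e^{-E+jE/N}$.

We split the expected distortion according to the first lost layer, and let $r'\to r$ and $\epsilon\to0$. This yields

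$$
d^*\le e^{-E}+\sum_{j=1}^Ne^{-E+jE/N}e^{-(j-1)E/N}
=\big(1+Ne^{E/N}\big)e^{-E}\le(3E+4)e^{-E},
$$

which is the upper bound in (3).

## IV. Converse Analysis

In this section we bound the expected distortion of an arbitrary code from below. Proposition IV.1 turns a suitable sequence of loss laws into such a bound, and the laws $Q_u$ then give (4). To obtain (3) we must remove the fluctuations of $\Phi_u$. Proposition IV.2 splits the channels into a small number of regular groups, and Proposition IV.3 constructs a balanced loss law on each group.

A set function $\varphi$ is called *decreasing* if $S\subseteq T$ implies $\varphi(S)\ge\varphi(T)$.

### A. A general lower bound

**Proposition IV.1.** *Let $\pi_0,\dots,\pi_N$ be laws of $S$, and let $\varepsilon\ge0$. Suppose that*

$$
0<\pi_j(i\in S)\le\lambda_ie^{\tau_j}\quad\text{for all }i,j,
\tag{9}
$$

*and that, for all $i$, all $j<N$ and every decreasing $\varphi$ with values in $[0,1]$,*

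$$
\mathbb E_{\pi_{j+1}}[\varphi\mid i\in S]\le\mathbb E_{\pi_j}[\varphi\mid i\in S]+\varepsilon .
\tag{10}
$$

*Given a code and a number $b\ge0$, put $t_j=d_ae^{\Delta(\tau_j)+b}$ and $\eta_j=\mathbb E_{\pi_j}\log(1+d_S/t_j)$. Then*

$$
\log\frac\gamma{d_a}\le E+b+1+\sum_{j=0}^N\eta_j+2\sum_i\big((1+N\varepsilon)\lambda_i-q_i\big)R_i .
\tag{11}
$$

*Proof.* Since $d_a\ge p(\emptyset)>0$, we have $t_0>\dots>t_N>0$. Let $W_j$ be $X$ plus white Gaussian noise of variance $t_j$. Build the noises from independent increments, so that $(M_i)_i-X-W_N-\dots-W_0$ is a Markov chain. Let $W_{-1}$ be a constant and put $c_j=\frac2LI(X;W_j)$. Then $c_{-1}=0$. Adding independent noise does not reduce differential entropy, so $c_j\ge\log(\gamma/t_j)$ for $j\ge0$.

We have $h(W_j|M_S)\le\frac L2\log\big(2\pi e(d_S+t_j)\big)$ and $I(M_S;W_{j-1})\le I(X;W_{j-1})$. Hence

$$
\frac2LI(M_S;W_j|W_{j-1})
=\frac2L\big[I(M_S;W_j)-I(M_S;W_{j-1})\big]
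\ge c_j-c_{j-1}-\log\Big(1+\frac{d_S}{t_j}\Big).
\tag{12}
$$

Define

$$
\varphi_{i,j}(S)=\frac1LH\big(M_i\,\big|\,M_{S\cap\{0,\dots,i-1\}},W_j\big).
$$

This function takes values in $[0,R_i]$ and is decreasing both in $S$ and in $j$. Therefore

$$
y_{ij}=\mathbb E_{\pi_j}[\varphi_{i,j-1}-\varphi_{i,j}\mid i\in S]\ge0 .
$$

Regrouping the terms and using (10) gives

$$
\sum_{j=0}^Ny_{ij}\le R_i+\sum_{j=0}^{N-1}\Big(\mathbb E_{\pi_{j+1}}[\varphi_{i,j}\mid i\in S]-\mathbb E_{\pi_j}[\varphi_{i,j}\mid i\in S]\Big)\le(1+N\varepsilon)R_i .
$$

By the chain rule, the $\pi_j$-average of the left side of (12) equals $2\sum_i\pi_j(i\in S)y_{ij}$. Multiply by $e^{-\tau_j}\le1$, sum over $j$ and use (9):

$$
\sum_{j=0}^Ne^{-\tau_j}(c_j-c_{j-1})\le\sum_{j=0}^N\eta_j+2(1+N\varepsilon)\sum_i\lambda_iR_i .
$$

With $\tau_{N+1}=\infty$, the left side equals $\sum_jc_j\int_{\tau_j}^{\tau_{j+1}}e^{-u}du$. On $[\tau_j,\tau_{j+1})$ we have $\Delta(\tau_j)\le\Delta(u)+1$. The left side is thus at least

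$$
\log(\gamma/d_a)-b-1-\int_0^\infty e^{-u}\Delta(u)\,du ,
$$

and (11) follows from (7). ∎

*Proof of (4).* Take $\pi_j=Q_{\tau_j}$. Then (9) and (10) hold with $\lambda_i=q_i$ and $\varepsilon=0$.

Let $\Lambda_i$ be the contribution of channel $i$ to $\log(Q_u(S)/p(S))$, and let $f(x)=e^x-1-x$. We have $\Lambda_i\le A-2$ and, under $Q_u$,

$$
\mathbb E\Lambda_i=\mathbb Ef(-\Lambda_i)=\delta_i(q_i(u)).
$$

We use the elementary inequalities $f(y)\le y^2$ for $y\le1$ and $x^2\le(2+\max\{x,0\})f(-x)$ for all $x$. They give $f(s\Lambda_i)\le s^2Af(-\Lambda_i)$ for $0<s\le1/A$. Consequently $\log\mathbb Ee^{s\Lambda_i}\le(s+s^2A)\,\mathbb E\Lambda_i$, and by (8),

$$
\mathbb E_{Q_u}e^{-s\Phi_u}\le e^{s^2AE}\qquad(0<s\le1/A).
$$

For $u=\tau_j$ we can write $d_S/t_j=Ye^{-\Phi_u-b}$, where $Y=d_Sp(S)/(d_aQ_u(S))$ has $Q_u$-mean one. Let $0<s\le1/(2A)$. From $\log(1+z)\le z^s/s$ and the Cauchy–Schwarz inequality,

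$$
\eta_j\le s^{-1}e^{-sb+2s^2AE}.
$$

Choose $b=2sAE+s^{-1}\log(E+2)$. Then $\sum_j\eta_j\le1/s$, and (11) becomes

$$
\log(\gamma/d_a)\le E+2sAE+G/s+1 .
$$

The choice $1/s=2A+\sqrt{2AE/G}$ proves (4). ∎

### B. Regular groups of channels

We first discard the channels with $q_i<e^{-2\ell}$. For such a channel,

$$
\log\frac1{p_i}-\delta_i(q_i)=-\int_0^{q_i}\delta_i'(s)\,ds\le\int_0^{q_i}\log\frac1{sp_i}\,ds\le(1+3\ell)e^{-2\ell}\le\frac1K .
$$

Consider the event that all discarded descriptions are lost. It shows that $d_a$ is at least the product of their $p_i$ times the expected distortion of the remaining descriptions. It therefore suffices to prove (3) for the remaining channels, with the same $\ell$, at the cost of one extra unit in the exponent. From now on

$$
q_i\ge e^{-2\ell},\qquad u_i\le2\ell,\qquad a_i(u)\le3\ell,\qquad R_i\le3\ell^2,\qquad N+1\le K\ell+2\le e^{2\ell}.
\tag{13}
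$$

Put $\bar a_i(u)=(1-q_i(u))a_i(u)$. For a set $\mathcal G$ of channels, let $a^*(u)$ and $\bar a^*(u)$ be the maxima of $a_i(u)$ and $\bar a_i(u)$ over $\mathcal G$, and let

$$
V(u)=\sum_{i\in\mathcal G}q_i(u)a_i(u)\bar a_i(u),\qquad
m(u)=\sum_{i\in\mathcal G:\,u_i>u}q_i(u).
$$

Thus $V(u)$ is the contribution of $\mathcal G$ to the variance of $\Phi_u$ under $Q_u$. We call $\mathcal G$ *regular* if

$$
a^*(u)\,\bar a^*(u)\,m(u)\le6400\,\ell^3\,\big(1+V(u)\big)\quad\text{for all }u\ge0 .
\tag{14}
$$

**Proposition IV.2.** *The channels can be partitioned into $O(\ell^2)$ regular groups.*

*Proof.* First split the channels into $O(\ell)$ classes, in each of which $p_i\in(p,2p]$ for some $p$. Fix a class and number its channels in order of decreasing $u_i$. Call $q_i$ the weight of channel $i$, and define

$$
\nu_s(r)=\sum\{q_i:\ i\ge s,\ u_i\ge u_s-r\}.
$$

Say that $s$ is *bad at scale $r$* if $\nu_s(4r)>50\ell\,\nu_s(r)$.

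Cut the real line into half-open intervals of length $r$. In one such interval, let $s$ be the first bad channel whose $u_s$ lies there. The bad channels of this interval have weight at most $\nu_s(r)<\nu_s(4r)/(50\ell)$. Moreover, $\nu_s(4r)$ is at most the weight of this interval and the four below it. Hence the channels that are bad at scale $r$ carry at most a fraction $1/(10\ell)$ of the total weight.

There are at most $4\ell$ powers of two in $[e^{-\ell}/4,\ell]$. The channels that are bad at one of these scales therefore carry less than half of the weight. Let $s$ be the first channel that is bad at none of them, and form the group $\mathcal G=\{i\ge s\}$. Using a power of two in $(r/4,r/2]$, we find

$$
\nu_s(r)\le50\ell\,\nu_s(r/2)\qquad(e^{-\ell}\le r\le2\ell).
\tag{15}
$$

Repeat the procedure on the channels before $s$, which carry less than half of the weight. Every nonempty set has weight between $e^{-2\ell}$ and $K$, so the procedure stops after $O(\ell)$ steps.

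It remains to verify (14). For an active channel put $r_i=u_i-u$. By (5), $a_i(u)=\int_u^{u_i}dv/(1-q_i(v))$, and on this interval

$$
p_i\le1-q_i(v)\le1-q_i(u)\le p_i+r_i .
$$

Together with $a_i\le3\ell$, this gives

$$
\frac{r_i}{p_i+r_i}\le a_i\le\frac{4\ell r_i}{p_i+r_i},\qquad r_i\le\bar a_i\le4\ell r_i .
$$

Let $r=u_s-u$. If $r\le e^{-\ell}$, the left side of (14) is at most $3\ell\cdot4\ell e^{-\ell}K\le12\ell^2$. Otherwise,

$$
a^*\bar a^*m\le\frac{16\ell^2r^2}{p+r}\,e^u\nu_s(r),\qquad
V\ge\frac{r^2}{8(p+r)}\,e^u\nu_s(r/2),
$$

where the second bound keeps only the channels with $r_i\ge r/2$. Now (14) follows from (15). ∎

### C. Balanced loss laws

Let $\theta>0$ be a small absolute constant, and put

$$
\xi_1=\theta\ell^{-4},\qquad w=\theta^{-2}\ell^5,\qquad\text{so that}\quad w\xi_1=\ell/\theta .
$$

In this subsection $\mathcal G$ is a regular group, $S\subseteq\mathcal G$, and $Q_u$ and $\Phi_u$ involve only the channels of $\mathcal G$. The *balanced law* is

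$$
\pi_u(S)\ \propto\ Q_u(S)\exp\Big(-\frac{\Phi_u(S)^2}{2w^2}\Big).
$$

It confines $\Phi_u$ to a window of polylogarithmic width. The losses are now dependent, and the coefficients of $\Phi_u$ change with $u$, so (10) is no longer evident. We prove it by writing $\pi_u$ as an integral of product laws with complex reception probabilities.

For $i\in\mathcal G$ let $m_i=\sum\{q_k:k\in\mathcal G,\ u_k\ge u_i\}$.

**Proposition IV.3.** *If $\theta$ is small enough, the following hold for $u\ge0$.*

*(a) $\pi_u(S)\le e^{\ell}\,Q_u(S)\,e^{-\Phi_u(S)^2/(2w^2)}$.*

*(b) $\pi_u(i\in S)\le q_i(u)\,(1+C\ell^3/m_i)$ for every $i\in\mathcal G$.*

*(c) Let $\varphi$ be decreasing with values in $[0,1]$. Except at the points $u_k$, the derivatives in $u$ of $\mathbb E_{\pi_u}\varphi$ and of $\mathbb E_{\pi_u}[\varphi\mid i\in S]$ are at most $e^{-10\ell}$.*

*Proof.* We suppress the argument $u$, so in this proof $q_k$ means $q_k(u)$. The constants $C$ do not depend on $\theta$. A quantity is called *negligible* if its modulus is at most $\theta^{-C}e^{C\ell-\ell^2/(2\theta^2)}$. For small $\theta$ this is below $e^{-10\ell}$, for all $\ell\ge2$.

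We treat the conditioned and unconditioned laws together. When conditioning on $i\in S$, put $\mathcal H=\mathcal G\setminus\{i\}$ and $\zeta=\bar a_i$. Otherwise put $\mathcal H=\mathcal G$ and $\zeta=0$. In both cases the law of $S\cap\mathcal H$ is proportional to $Q\,e^{-\Phi^2/(2w^2)}$, where $Q$ is the product law on $\mathcal H$ and

$$
\Phi=\zeta+\sum_{k\in\mathcal H}a_k(\mathbf 1_{k\in S}-q_k).
$$

Let $\sigma^2=w^2+\sum_{k\in\mathcal H}q_ka_k\bar a_k$. Each summand is at most $w^2-1$, so $1+V\le\sigma^2\le(K+1)w^2$.

*1) Fourier representation.* For a set function $\varphi$ put

$$
Z_\varphi=\frac{\sqrt{2\pi}}w\,\mathbb E_Q\big[\varphi\,e^{-\Phi^2/(2w^2)}\big]
=\int_{\mathbb R}e^{-w^2\xi^2/2}\,\mathbb E_Q\big[\varphi\,e^{\imath\xi\Phi}\big]\,d\xi ,
\tag{16}
$$

and let $Z=Z_1$. The mean of $\varphi$ under the balanced law is $Z_\varphi/Z$. If $|\varphi|\le1$ and $\xi$ is real, then $\mathbb E_Q[\varphi e^{\imath\xi\Phi}]$ is bounded by one. By (5), its derivative in $u$ is bounded by $e^{C\ell}(1+|\xi|)$. The range $|\xi|>\xi_1$ therefore contributes negligibly to both $Z_\varphi$ and $\partial_uZ_\varphi$.

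On the complex disc $|\xi|\le8\xi_1$, the numbers $z_k=\imath\xi a_k$ are $O(\theta)$. There we define

$$
\psi(q,z)=\log(1-q+qe^z)-qz,\qquad
\tilde q_k=\frac{q_ke^{z_k}}{1-q_k+q_ke^{z_k}},
$$

$$
g(\xi)=-\frac{w^2\xi^2}2+\sum_{k\in\mathcal H}\psi(q_k,z_k),\qquad
\kappa(\xi)=e^{\imath\zeta\xi+g(\xi)} .
$$

The integrand of (16) equals $\kappa F$, where

$$
F=\sum_{S\subseteq\mathcal H}\varphi(S)\prod_{k\in S}\tilde q_k\prod_{k\in\mathcal H\setminus S}(1-\tilde q_k).
$$

For small $z$, uniformly in $q\in[0,1]$,

$$
\partial_z^2\psi=q(1-q)(1+O(|z|)),\qquad\partial_z\psi=O(q(1-q)|z|),\qquad\partial_q\psi=O(|z|^2).
\tag{17}
$$

It follows that

$$
g(0)=g'(0)=0,\qquad g''(\xi)=-\sigma^2\big(1+O(a^*|\xi|)\big)=-\sigma^2\big(1+O(\theta)\big).
\tag{18}
$$

On the real interval $\mathcal J=[-3\xi_1,3\xi_1]$ we thus have

$$
|\kappa|\le e^{-\sigma^2\xi^2/4},\qquad
\big|\kappa-e^{-\sigma^2\xi^2/2}\big|\le C\ell\big(|\xi|+\sigma^2|\xi|^3\big)e^{-\sigma^2\xi^2/4}.
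$$

Since $\ell/\sigma\le\theta$ and $\sigma\xi_1\ge1/\theta$, integration gives

$$
\int_{\mathcal J}\kappa=\frac{\sqrt{2\pi}}\sigma\big(1+O(\theta)\big),\qquad
\int_{\mathcal J}|\kappa|\le\frac C\sigma,\qquad
\int_{\mathcal J}\xi^2|\kappa|\le\frac C{\sigma^3},\qquad Z\ge\frac1\sigma .
\tag{19}
$$

*2) Proof of (a) and (b).* Take the unconditioned case. By (19), the normalizing constant satisfies

$$
\mathbb E_Qe^{-\Phi^2/(2w^2)}=\frac{wZ}{\sqrt{2\pi}}\ge\frac1{\sqrt{2\pi(K+1)}}\ge e^{-\ell},
$$

which is (a).

For (b), apply (16) to $\varphi=\mathbf 1_{i\in S}-q_i$. By (17) and (18),

$$
F=\tilde q_i-q_i=q_i\bar a_i\big(\imath\xi+O(a^*\xi^2)\big)
=q_i\bar a_i\big(-\imath g'(\xi)/\sigma^2+O(a^*\xi^2)\big).
$$

The integral $\int_{\mathcal J}g'\kappa=\kappa(3\xi_1)-\kappa(-3\xi_1)$ is negligible. Hence (19) gives

$$
\pi_u(i\in S)\le q_i+Cq_i\bar a_ia^*/\sigma^2+e^{-10\ell}.
$$

If $i$ is inactive, then $\bar a_i=0$. If it is active, then $m(u)\ge m_i$, and (14) gives $\bar a_ia^*/\sigma^2\le C\ell^3/m_i$. Finally $e^{-10\ell}\le q_i/m_i$ by (13). This proves (b).

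*3) A flow in the frequency variable.* Return to the general case, and let $\chi=\partial_u\log\kappa$. Let $\mathcal S$ be the square $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le\xi_1$, and put

$$
\beta=1+\ell a^*m/\sigma^2 .
$$

Then $\beta\le e^{C\ell}$, and (14) gives $\bar a^*\beta\le C\ell^4$. We claim that there are a constant $\bar c$ and an analytic function $v$ such that, on $\mathcal S$,

$$
\partial_\xi(\kappa v)=(\chi-\bar c)\kappa,\qquad|\bar c|\le C\beta,\qquad|v|\le C\beta\xi_1 .
\tag{20}
$$

In particular, $\bar a^*|v|=O(\theta)$ on $\mathcal S$.

By (5),

$$
\chi=\imath\xi\,\partial_u\zeta+\sum_{k\in\mathcal H\text{ active}}\Big[q_k\,\partial_q\psi(q_k,z_k)-\frac{\imath\xi}{1-q_k}\,\partial_z\psi(q_k,z_k)\Big],
$$

and $|\partial_u\zeta|\le4\ell$. From (17) and $\ell\le\sigma^2\xi_1$ we obtain

$$
|\chi|\le C\ell\big(|\xi|+a^*m|\xi|^2\big)\le C\beta\sigma^2\xi_1|\xi|\qquad(|\xi|\le8\xi_1).
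$$

By (18), the function $v_0=\chi/g'$ is analytic on this disc and bounded by $C\beta\xi_1$. It satisfies

$$
(\kappa v_0)'=(\chi+\omega)\kappa,\qquad\omega=v_0'+\imath\zeta v_0 .
$$

Cauchy's estimate gives $|\omega|\le C\beta$ for $|\xi|\le4\xi_1$.

Put $\bar c=-\int_{\mathcal J}\omega\kappa\big/\int_{\mathcal J}\kappa$. Then $|\bar c|\le C\beta$ by (19). By the choice of $\bar c$, the two signs in

$$
v_1(\xi)=\frac1{\kappa(\xi)}\int_\xi^{\pm3\xi_1}(\omega+\bar c)\,\kappa
$$

define the same analytic function. The sum $v=v_0+v_1$ solves the differential equation in (20).

To bound $v_1$ at $\xi=x+\imath y\in\mathcal S$, use the sign of $x$. Integrate horizontally to $\pm3\xi_1+\imath y$, and then vertically to $\pm3\xi_1$. We check that $|\kappa|\le|\kappa(\xi)|$ along this path.

- On the horizontal part, the derivative of $\log|\kappa|$ in the real direction is $\operatorname{Re}g'$. It vanishes on the imaginary axis, where $g$ is real, and $\operatorname{Re}g''<0$. Hence $|\kappa|$ decreases as we move away from that axis.
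- For the vertical part, (18) gives $\log|\kappa(\xi')|=-\frac12\sigma^2\operatorname{Re}(\xi'^2)+O(\theta\sigma^2\xi_1^2)$ throughout the disc. This is at most $-3\sigma^2\xi_1^2$ on the vertical part and at least $-\sigma^2\xi_1^2$ on $\mathcal S$.

The path has length at most $4\xi_1$. Thus $|v_1|\le C\beta\xi_1$, and (20) is proved.

*4) Proof of (c).* Fix $u$. Subtracting a constant from $\varphi$, we may assume that $Z_\varphi=0$ at this $u$ and that $|\varphi|\le1$. Then

$$
Z\,\partial_u(Z_\varphi/Z)=\partial_uZ_\varphi-\bar cZ_\varphi .
$$

Up to negligible terms, the right side equals

$$
\int_{-\xi_1}^{\xi_1}\big[(\chi-\bar c)\kappa F+\kappa\,\partial_uF\big]d\xi
=\big[\kappa vF\big]_{-\xi_1}^{\xi_1}+\int_{-\xi_1}^{\xi_1}\kappa\,(\partial_uF-v\,\partial_\xi F)\,d\xi ,
\tag{21}
$$

where we used (20). The boundary term is negligible, because $|\kappa F|\le e^{-w^2\xi^2/2}$ for real $\xi$.

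The log-odds of $\tilde q_k$ equal those of $q_k$ plus $\imath\xi a_k$. For active $k$, (5) therefore gives

$$
(\partial_u-v\,\partial_\xi)\tilde q_k=\frac{\tilde q_k(1-\tilde q_k)}{1-q_k}\,\big(1-\imath\xi-\imath\bar a_kv\big).
$$

For inactive $k$ the left side is zero. Put

$$
D_k\varphi(S)=\varphi(S\cup\{k\})-\varphi(S\setminus\{k\})\in[-1,0],
$$

and let $\Phi^{(k)}$ be $\Phi$ without its $k$th summand. Then

$$
\kappa\,\frac{\partial F}{\partial\tilde q_k}=e^{\psi(q_k,z_k)}\,e^{-w^2\xi^2/2}\,\mathbb E_Q\big[D_k\varphi\;e^{\imath\xi\Phi^{(k)}}\big].
$$

The last integral in (21) is consequently

$$
\sum_{k\in\mathcal H\text{ active}}q_k\,\mathbb E_Q\big[D_k\varphi\;T_k(\Phi^{(k)})\big],\qquad
T_k(x)=\int_{-\xi_1}^{\xi_1}e^{\imath\xi x-w^2\xi^2/2}B_k(\xi)\,d\xi ,
\tag{22}
$$

where, by (17) and (20),

$$
B_k=e^{\psi(q_k,z_k)}\,\frac{\tilde q_k(1-\tilde q_k)}{q_k(1-q_k)}\,\big(1-\imath\xi-\imath\bar a_kv\big)=1+O(\theta)\quad\text{on }\mathcal S .
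$$

In particular, $\operatorname{Re}B_k>0$ on $\mathcal S$.

We now show that $\operatorname{Re}T_k(x)$ is nonnegative up to a negligible term, for every real $x$. If $|x|\le w^2\xi_1$, move the contour to the height $x/w^2$. At $\xi=s+\imath x/w^2$ the exponential factor equals $e^{-x^2/(2w^2)-w^2s^2/2}>0$, so the horizontal part has positive real part. If $|x|>w^2\xi_1$, move the contour to the height $\xi_1\operatorname{sgn}x$. There the exponential factor has modulus at most $e^{-w^2\xi_1^2/2}$. In both cases this last bound also holds on the two vertical sides. Hence

$$
\operatorname{Re}T_k(x)\ge-Ce^{-\ell^2/(2\theta^2)} .
$$

Since $-1\le D_k\varphi\le0$, the real part of (22) is bounded above by a negligible quantity. Dividing by $Z\ge1/\sigma$ proves (c). ∎

### D. Proof of the lower bound in (3)

Fix $\theta$ as in Proposition IV.3. Partition the channels by Proposition IV.2, and let $\Pi_u$ be the product of the balanced laws of the groups. There are at most $\min\{K,C\ell^2\}$ groups. We apply Proposition IV.1 with $\pi_j=\Pi_{\tau_j}$.

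Conditioning on $i\in S$ changes only the factor of the group that contains $i$. Averaging a decreasing function over the other groups leaves it decreasing. By the product rule and part (c), the continuous function $u\mapsto\mathbb E_{\Pi_u}[\varphi\mid i\in S]$ has derivative at most $Ke^{-10\ell}$ outside a finite set. Since $\tau_N\le2\ell$, condition (10) holds with $\varepsilon=e^{-8\ell}$.

By part (b), condition (9) holds with $\lambda_i=q_i(1+C\ell^3/m_i)$. Order a group by decreasing $u_i$. Then $m_i$ is at least the sum of the weights up to and including $i$, so

$$
\sum_{i\in\mathcal G}\frac{q_i}{m_i}\le1+\log(Ke^{2\ell})\le1+3\ell .
$$

Using (13) and $2\sum_iq_iR_i\le E$, we obtain

$$
2\sum_i\big((1+N\varepsilon)\lambda_i-q_i\big)R_i\le N\varepsilon E+C\ell^3\cdot3\ell^2\cdot(1+3\ell)\cdot C\ell^2=O(\ell^8).
$$

By part (a), the contribution of a given group to $\Phi_u$ exceeds $w\sqrt{20\ell}$ in modulus with probability at most $e^{-9\ell}$. Outside an event of $\Pi_u$-probability at most $e^{-8\ell}$, part (a) and (8) therefore give

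$$
\Pi_u(S)\le p(S)\,e^{\Delta(u)+b_0},\qquad b_0=C\ell^2\big(\ell+w\sqrt{20\ell}\big)=O(\ell^8).
$$

Take $b=b_0+2\ell$. Since $\log(1+z)\le z$, the sets outside the exceptional event contribute at most $e^{-2\ell}$ to $\eta_j$. On the exceptional event we use $d_S\le1$ and $t_j\ge d_a\ge\prod_ip_i\ge e^{-K\ell}$, which give $\log(1+d_S/t_j)\le e^{2\ell}$. Hence

$$
\sum_{j=0}^N\eta_j\le e^{2\ell}\big(e^{-2\ell}+e^{-6\ell}\big)\le2 .
$$

Inserting these bounds in (11) gives $\log(\gamma/d_a)\le E+O(\ell^8)$ for every code. This completes the proof of Theorem II.1. ∎

## V. Optimal Quantizers

We now impose only the total constraint $\sum_iR_i\le R^*$ considered in [1], where $R^*>0$. Let $d^*(R^*)$ be the infimum of $d_a$ under this constraint.

There is a unique *water level* $q^*\in(0,\max_i\mu_i)$ for which the entropies

$$
R_i^*=\frac12\int_{q^*}^1\Big[\log\frac{\mu_i}{p_i}-\log\frac s{1-s}\Big]^+\frac{ds}s
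\tag{23}
$$

sum to $R^*$. Channels with $\mu_i\le q^*$ receive no bits. Put

$$
E^*=\sum_{i:\,\mu_i>q^*}\delta_i(q^*).
$$

**Theorem V.1.** *The entropies (23) are the unique maximizer of $E$ under the total constraint, and (3) and (4) hold for $d^*(R^*)$ with $E=E^*$.*

*Fix the source and $\alpha\in(0,\frac12]$, and suppose that $p_i\in[\alpha,1-\alpha]$ for all $i$ and that $R^*\le K/\alpha$. Then, for large $K$ and with constants depending only on $\alpha$ and $\gamma$:*

*(a) The construction of Section III attains an expected distortion below $d^*(R^*)$ with total entropy $R^*+O(\log^8K)$.*

*(b) Let $0\le T\le K$. Every code with $\sum_iR_i\le R^*$ and $d_a\le e^Td^*(R^*)$ satisfies*

$$
\frac1K\sum_{i=0}^{K-1}|R_i-R_i^*|=O\bigg(\sqrt{\frac{T+\log^8K}K}\bigg).
$$

*Proof.* Differentiating (1) gives, for $R_i>0$,

$$
\frac{\partial E}{\partial R_i}=2q_i,\qquad\frac{\partial^2E}{\partial R_i^2}=-\frac{4q_i}{a_i(0)}<0 .
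\tag{24}
$$

Thus $E$ is increasing and strictly concave, with slope $2\mu_i$ at $R_i=0$. Its maximizer is characterized by $q_i=\min\{q^*,\mu_i\}$, which is (23). The bounds on $d^*(R^*)$ now follow from Theorem II.1.

For $\mu_i\in[\alpha,1-\alpha]$, the function $\rho_i(q)$ tends to infinity uniformly as $q\to0$. It is also uniformly bounded when $q$ is bounded away from zero. For total entropies up to $2K/\alpha$ we therefore have $q^*\ge c(\alpha)>0$, and the $R_i^*$ are bounded in terms of $\alpha$.

By (24), adding $x\le K/\alpha$ nats to the budget raises $E^*$ by at least $2c(\alpha)x$. The exponent never exceeds $K\ell$, so (a) follows from (3) with $x=O(\log^8K)$.

For (b), the two sides of (3) show that the code has $E^*-E=O(T+\log^8K)$. Because $\sum_i(R_i-R_i^*)\le0$,

$$
E^*-E\ge\sum_i\big[E(R_i^*,p_i)-E(R_i,p_i)+2q^*(R_i-R_i^*)\big].
$$

Each bracket is a convex function of $R_i\ge0$ with minimum zero at $R_i^*$. By (24), its second derivative on $(0,R_i^*+1]$ is bounded below by a positive constant depending on $\alpha$. The bracket is thus at least a constant times $\min\{|R_i-R_i^*|^2,|R_i-R_i^*|\}$. Sum the deviations larger than one directly, and apply the Cauchy–Schwarz inequality to the others. This proves (b). ∎

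Part (b) is consistent with [1], where the freedom to move bits is established for a particular design at high resolution. It shows that this freedom disappears for optimal quantizers with many descriptions and bounded average entropy.

## VI. Results

The formula is easy to evaluate. In terms of the dilogarithm, (1) reads

$$
2\rho_i(q)=\log\frac1{p_i}\,\log\frac{\mu_i}q+\frac12\log^2\frac{\mu_i}q-\mathrm{Li}_2(\mu_i)+\mathrm{Li}_2(q).
$$

As an illustration we take loss probabilities from the experiment in [1], assign each to one quarter of the channels, and set $q^*=1/2$.

For comparison, the rate-distortion bound $d_S\ge\gamma\exp(-2\sum_{i\in S}R_i)$ gives $d_a\ge\gamma\prod_i(p_i+\mu_ie^{-2R_i})$. For a Gaussian source this is the performance of an encoder with the same side entropies that knows the losses in advance. All entries in the last three columns are in nats and are rounded.

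| $p_i$ | $R_i^*$ | $E(R_i^*,p_i)$ | $-\log(p_i+\mu_ie^{-2R_i^*})$ |
|---|---|---|---|
| 2.5% | 0.871 | 1.164 | 1.631 |
| 5% | 0.635 | 0.830 | 1.150 |
| 7.5% | 0.499 | 0.641 | 0.877 |
| 10% | 0.404 | 0.511 | 0.691 |

The total entropy is about $0.602K$ nats, and $K^{-1}\log(1/d^*)$ tends to about $0.787$. The informed encoder would reach about $1.087$, so not knowing the losses costs a factor that is exponential in $K$. The most reliable channels receive more than twice the entropy of the least reliable ones.

These numbers are evaluations of the asymptotic formula, not simulations. The lower bounds hold in every dimension $L$, whereas the upper bound lets $L$ grow. We have not optimized the power $8$ or computed the constant $C$ in (3). For a given system of moderate size, (4) is the lower bound that can be evaluated.
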